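# Exact Conditional Risk Bounds for the Bayesian Scenario Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In the scenario approach, a decision is computed from a sample of constraints, and its risk is the probability of violating one more constraint. Garatti and Campi showed that a prior on the distribution of the complexity of the decision suffices to bound the risk conditionally on the observed complexity. This paper determines how much such a prior implies, for convex programs with more scenarios than variables. For non-degenerate programs, we find the exact infimum and supremum of the conditional distribution function, for every prior and every dimension. Without non-degeneracy, we prove a bound that, at every positive complexity, is strictly better than that of Garatti and Campi and than the one obtained from Calafiore's sharp binomial bound, whenever those are not vacuous. For Dirichlet priors it yields a closed formula. This formula is asymptotically exact as the sample grows, provided that the observed complexity is at least two and less than the number of variables.

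## I. INTRODUCTION AND STATEMENT OF THE PROBLEM

Let $f$ be a convex cost on a convex set $\mathcal X\subseteq\mathbb R^d$, and let $\mathcal X_\delta$ be a convex set that depends on a random element $\delta$ with law $\mathbb P$. Independent observations $\delta_1,\dots,\delta_m$, called scenarios, define the program

$$\min_{x\in\mathcal X} f(x)\quad\text{subject to}\quad x\in\mathcal X_{\delta_i},\quad i=1,\dots,m. \tag{1}$$

As in [1], ties are broken by minimizing further convex functions $f_1,f_2,\dots$ in succession, which includes the lexicographic rule. We call $(f(x),f_1(x),\dots)$ the *cost vector* of $x$ and compare cost vectors lexicographically. We assume that every finite list of scenarios, the empty one included, gives a unique solution, denoted by $x_m^*$, and that all quantities below are measurable. The actual sample size is $N>d$.

*Definition 1 (risk):* The risk of $x$ is $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$. ★

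*Definition 2 (complexity):* A support set is a sub-list of the scenarios that gives the same solution as the whole list. The complexity $s_m^*$ is the least cardinality of a support set. ★

*Definition 3 (non-degeneracy):* The problem is non-degenerate if, for every $m$, there is almost surely only one inclusion-minimal support set. ★

One always has $s_m^*\le d$ [3], and the risk is dominated by a Beta$(d,N-d+1)$ variable [4]. The wait-and-judge theory [5], [6] adapts the assessment to the observed complexity by bounding joint probabilities of risk and complexity. Calafiore [8] recently proved the sharp joint bound

$$\mathbb P^N\{s_N^*\le k,\ V(x_N^*)>\epsilon\}\le\Phi_{N,k}(\epsilon),\qquad \Phi_{m,k}(t):=\sum_{i=0}^k\binom mi t^i(1-t)^{m-i}. \tag{2}$$

Statements that are *conditional* on $s_N^*$ require more information. Garatti and Campi [1], [2] showed that a prior on the distribution of $s_N^*$ is enough. Alternatively, the conditional law can be recovered from the distributions of the complexity at all sample sizes from $N$ on [7].

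We keep to the information used in [1] and ask for the best conclusions that it allows. The contributions are as follows.

- In Section III, we improve the main theorem of [1] for all convex programs, degenerate or not. The new bound also improves on the combination of [1] with (2), which is recalled in Section II.
- In Section IV, we find the exact range of the conditional distribution function over non-degenerate programs in $d$ variables. For this class, no bound based on the same prior can be tighter, those of [2] included. We also show that (2) is sharp in $d$ variables for every $k<d$, which was left open in [8].
- In Section V, we give a closed formula for Dirichlet priors, valid without non-degeneracy. At a fixed risk level and complexity $2\le h<d$, it gains a factor of order $N$ over the use of (2), and it is asymptotically exact.
- In Section VI, we compare the bounds numerically.

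The exact range over degenerate programs at finite $N$ is not determined here. Example 1 shows that the lower bound of Section IV can fail for them.

## II. THE BAYESIAN FRAMEWORK AND THE EXISTING BOUNDS

Following [1], a *model* consists of a program (1), a measurable family of laws $\mathbb P_\vartheta$, and a prior $\pi$ on $\vartheta$. First $\vartheta$ is drawn from $\pi$, and then $N$ scenarios are drawn from $\mathbb P_\vartheta$. A model is non-degenerate if $\pi$-almost every $\mathbb P_\vartheta$ gives a non-degenerate problem. For a given $\vartheta$, which we omit from the notation, put

$$p_k=\mathbb P^N\{s_N^*=k\},\qquad \bar p_k=p_k+\dots+p_d,\qquad M_k(t)=\mathbb P^N\{s_N^*=k,\ V(x_N^*)\le t\},$$

with $\bar p_{d+1}=0$. The user knows only the law $\pi'$ of $\boldsymbol p=(p_0,\dots,p_d)$.

Fix $\epsilon\in(0,1)$ and $h$ with $\mathbb E_{\pi'}[p_h]>0$. The probability that the risk is at most $\epsilon$, given $s_N^*=h$, is

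$$F_V(\epsilon|h)=\frac{\mathbb E_\pi[M_h(\epsilon)]}{\mathbb E_{\pi'}[p_h]}. \tag{3}$$

Any constant $\beta$ that bounds $p_h-M_h(\epsilon)$ for all $\vartheta$ gives

$$1-F_V(\epsilon|h)\le\frac{\mathbb E_{\pi'}[\min\{p_h,\beta\}]}{\mathbb E_{\pi'}[p_h]}. \tag{4}$$

Theorem 1 of [1] is (4) with $\beta=\binom Nh(1-\epsilon)^{N-h}$. By (2), one may take $\beta=\Phi_{N,h}(\epsilon)$, which is no larger by the union bound. We shall replace $\beta$ by functions of $\boldsymbol p$.

The case $h=0$ needs no bound. We have $s_N^*=0$ exactly when $x_0^*$ satisfies all the constraints, so

$$V(x_0^*)=v_0:=1-p_0^{1/N}, \tag{5}$$

and $\pi'$ determines $F_V(\epsilon|0)$. From now on, $1\le h\le d$.

We write $U_{(1)}<\dots<U_{(N)}$ for the order statistics of $N$ independent uniform variables on $(0,1)$. We also put $\omega_t(v)=(t-v)/(1-v)$ for $v<t$, and $\omega_t(v)=0$ otherwise.

## III. A BOUND FOR ALL CONVEX PROGRAMS

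We start from a counting lemma. A finite-population bound of this kind underlies (2), see [8], and the proof uses the exterior algebra method of [10], [11].

*Lemma 1:* Let $k\le m$ and $n\ge m+\ell$, and let the $m$-subsets of $[n]=\{1,\dots,n\}$ be ranked, ties allowed. Let $\mathcal F$ be a family of $m$-subsets. Suppose that each $S\in\mathcal F$ has sets $K\subseteq S$ and $W\subseteq[n]\setminus S$, with $|K|\le k$ and $|W|\ge\ell$, such that every $m$-subset containing $K$ and meeting $W$ ranks strictly above $S$. Then

$$|\mathcal F|\le\sum_{i=0}^k\binom{k+\ell}{i}\binom{n-k-\ell}{m-i}. \tag{6}$$

*Proof:* Enlarging $K$ within $S$ and shrinking $W$ preserve the hypothesis, so let $|K|=k$ and $|W|=\ell$. Take a subspace $Y\subseteq\mathbb R^n$ complementary to every coordinate subspace of dimension $k+\ell$, for example the kernel of a Vandermonde matrix. For $i\in S\setminus K$, choose $y_i\in Y$ with $y_i-e_i\in\operatorname{span}\{e_j:j\in K\cup W\}$, and put

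$$\xi_S=\bigwedge_{j\in K}e_j\wedge\bigwedge_{i\in S\setminus K}y_i .$$

Then $\xi_S$ equals $\pm e_S$ plus a combination of monomials $e_{S'}$, where $S'$ contains $K$ and meets $W$. These $S'$ rank above $S$, so the vectors $\xi_S$, $S\in\mathcal F$, are linearly independent.

Extend a basis of $Y$ to a basis of $\mathbb R^n$. Each $\xi_S$ lies in the span of the degree-$m$ monomials in this basis that have at most $k$ factors outside $Y$. Their number is the right-hand side of (6). ∎

Inequality (2) counts only solutions of high risk. The next lemma shows that solutions of low risk use up part of the same budget. Auxiliary marks are used in [7] to pad the complexity, whereas here they pad the risk.

*Lemma 2:* For each $m\ge1$ there is, on an enlarged probability space, a variable $\tilde V\ge V(x_m^*)$, with equality unless $s_m^*=1$, that has the following properties. For $k\le m$ and $t\in(0,1)$,

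$$\mathbb E\Big[\mathbf 1\{s_m^*\le k\}\,\Phi_{m-s_m^*,\,k-s_m^*}\big(\omega_t(\tilde V)\big)\Big]\le\Phi_{m,k}(t), \tag{7}$$

and, for $v\in[0,1]$,

$$\Pr\{s_m^*=1,\ \tilde V\le v\}\le1-(1-v)^m. \tag{8}$$

*Proof:* Draw $n$ scenarios and give each two independent uniform marks $w_i,w_i'$. For $S\subseteq[n]$, let $x_S$ and $s(S)$ be the corresponding solution and complexity. Rank single scenarios by the cost vector of $x_{\{i\}}$ and then by $w_i'$.

Let $|S|=m$. If $s(S)=1$, the top-ranked element $j(S)$ of $S$ is a support set. Indeed, $x_{\{j(S)\}}$ has the same cost vector as $x_S$, and $x_S$ is feasible for $j(S)$, so the two coincide by uniqueness. Let $I(S)$ be a smallest support set, chosen as $\{j(S)\}$ in this case.

Say that $S$ *rejects* a scenario if $x_S$ violates it, or if $s(S)=1$ and it outranks $j(S)$. No member of $S$ is rejected. Let $\tilde V(S)$ be the probability that a fresh marked scenario is rejected.

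To prove (8), let $\varrho_i$ be the probability that a fresh marked scenario outranks $i$. Exchangeability gives $\mathbb E[\varrho_i^\nu]=1/(\nu+1)$ for all integers $\nu\ge1$, so the independent variables $\varrho_i$ are uniform. If $s(S)=1$, then $\tilde V(S)\ge\min_{i\in S}\varrho_i$, and (8) follows.

To prove (7), define

$$R(S)=\{i\in[n]:\ S\text{ rejects }i,\text{ or }w_i<\omega_t(\tilde V(S))\},$$
$$K(S)=I(S)\cup(R(S)\cap S),\qquad W(S)=R(S)\setminus S .$$

Rank the $m$-subsets lexicographically by three entries:

1. the cost vector of $x_S$;
2. the rank of $j(S)$ if $s(S)=1$, and a lowest value otherwise;
3. $|R(S)\cap S|$.

Suppose that $S'$ contains $K(S)$ and meets $W(S)$. Since $S'\supseteq I(S)$, the first entry does not decrease from $S$ to $S'$. If it is unchanged, then $x_{S'}=x_S$. In that case the second entry does not decrease, because $s(S)=1$ implies $s(S')=1$ and $j(S)\in S'$. If the second entry is also unchanged, then $R(S')=R(S)$ and the third entry strictly increases. Hence Lemma 1 applies to the family of all $S$ with $|K(S)|\le k$ and $|W(S)|\ge\ell$.

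Take $\ell=\lfloor t'n\rfloor$ with $0<t'<t$. Given the marked scenarios in $S$, the size $|W(S)|$ is binomial with parameters $n-m$ and $\max\{\tilde V(S),t\}$. Thus $\Pr\{|W(S)|\ge\ell\}\to1$ as $n\to\infty$. Taking expectations in (6), dividing by $\binom nm$ and letting $n\to\infty$ gives

$$\Pr\{|K(S)|\le k\}\le\Phi_{m,k}(t').$$

Given $(\delta_i,w_i')_{i\in S}$, the variable $|K(S)|-s(S)$ is binomial with parameters $m-s(S)$ and $\omega_t(\tilde V(S))$. Letting $t'\uparrow t$ proves (7). ∎

For $y\in[0,1]$, put

$$J(y)=y\,\Phi_{N,h}\big(\omega_\epsilon(1-y^{1/N})\big)=\Pr\{U_{(1)}>1-y^{1/N},\ U_{(h+1)}>\epsilon\}.$$

This function is strictly increasing, and $J(1)=\Phi_{N,h}(\epsilon)$. Let $c_j=\Phi_{N-j,h-j}(\epsilon)$. Define $g_h(\epsilon,\boldsymbol p)$ as the largest $r\in[0,p_h]$ such that

$$r+\sum_{j=2}^h c_jq_j\le J(1-q_1)-J(p_0), \tag{9}$$

where $q_j=p_j$ for $j<h$ and $q_h=p_h-r$. For $h\ge2$, this reads

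$$g_h(\epsilon,\boldsymbol p)=\min\left\{p_h,\ \frac{J(1-p_1)-J(p_0)-\sum_{j=2}^hc_jp_j}{1-(1-\epsilon)^{N-h}}\right\}.$$

*Theorem 1:* For every model, degenerate or not,

$$F_V(\epsilon|h)\ge1-\frac{\mathbb E_{\pi'}[g_h(\epsilon,\boldsymbol p)]}{\mathbb E_{\pi'}[p_h]}. \tag{10}$$

This is at least as strong as (4) with $\beta=\Phi_{N,h}(\epsilon)$, and strictly stronger whenever the right-hand side of that inequality is less than one.

*Proof:* Fix $\vartheta$ and let $r=p_h-M_h(\epsilon)$. Apply (7) with $m=N$, $k=h$ and $t=\epsilon$. The integrand is nondecreasing in $\tilde V$. It equals one on the event $\{s_N^*=h,\ V(x_N^*)>\epsilon\}$, which therefore contributes $r$. Outside this event, $\{s_N^*=j\}$ has probability $q_j$ and contributes as follows.

- For $j=0$, the contribution is $J(p_0)$, by (5).
- For $2\le j\le h$, it is at least $c_jq_j$, since $\omega_\epsilon\le\epsilon$.
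- For $j=1$, inequality (8) bounds the sub-distribution function of $\tilde V$ by $\min\{q_1,\Pr\{U_{(1)}\le v\}\}$. With $a=1-(1-q_1)^{1/N}$, the contribution is thus at least
$$\mathbb E\big[\mathbf 1\{U_{(1)}\le a\}\,\Phi_{N-1,h-1}(\omega_\epsilon(U_{(1)}))\big]=J(1)-J(1-q_1).$$

The total is at most $J(1)$, so $r$ satisfies (9). Now (3) gives (10).

By (9), $g_h\le\min\{p_h,J(1)\}$. If $p_h>J(1)$, then $r=J(1)$ makes $q_h>0$ and violates (9), so $g_h<J(1)$. Finally, (4) is non-vacuous only if $p_h>J(1)$ with positive probability. ∎

The term $J(p_0)$ could also be extracted from the version of (2) with complexity-dependent thresholds in [8, Theorem 1]. The other corrections come from solutions of low risk.

## IV. THE EXACT RANGE FOR NON-DEGENERATE PROGRAMS

For $0\le k\le d$ and $t\in[0,1)$, define the monotone linear operator

$$T_kg(t)=\int_0^t g(u)\,\frac{(N-k)(1-t)^{N-k}}{(1-u)^{N-k+1}}\,du .$$

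Note that $T_k1\le1$. If an event $\mathcal E$ is determined by $U_{(1)},\dots,U_{(k)}$, the Markov property of order statistics gives

$$g(t)=\Pr\{\mathcal E,\ U_{(k)}\le t\}\quad\Longrightarrow\quad T_kg(t)=\Pr\{\mathcal E,\ U_{(k+1)}\le t\}. \tag{11}$$

Starting from $\underline A_1(t)=\overline A_1(t)=\min\{1-(1-t)^N,\ \bar p_1\}$, define

$$\underline A_{k+1}=T_k(\underline A_k-p_k)_+,\qquad \overline A_{k+1}=\min\{T_k\overline A_k,\ \bar p_{k+1}\}.$$

The extreme values of $M_h(\epsilon)$ will turn out to be

$$\underline M_h=\min\{y\ge0:\ T_h(\underline A_h-y)_+(\epsilon)\le\bar p_{h+1}\},\qquad \overline M_h=\min\{p_h,\ \overline A_h(\epsilon)\}. \tag{12}$$

Computing them from $\boldsymbol p$ takes only one-dimensional integrations and a scalar search.

The first step shows that complexity and risk obey the balance equations of a stopped counting process, with the complexity as its level and the risk as its time.

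*Lemma 3:* For a non-degenerate problem, there are functions $A_0=1$, $A_1=\underline A_1$, $A_2,\dots,A_{d+1}$ on $[0,1)$ such that, for $k=0,\dots,d$,

$$M_k\le A_k,\qquad A_{k+1}=T_k(A_k-M_k)\le\bar p_{k+1}. \tag{13}$$

*Proof:* As in [5], let $\mu_j(dv)=\mathbb P^j\{s_j^*=j,\ V(x_j^*)\in dv\}$, where $\mu_0$ is the unit mass at $v_0$. A given $j$-subset is a minimal support set exactly when its own complexity is $j$ and its solution satisfies the other constraints. Non-degeneracy therefore gives

$$\mathbb P^m\{s_m^*=j,\ V(x_m^*)\in dv\}=\binom mj(1-v)^{m-j}\mu_j(dv). \tag{14}$$

Define

$$G_k(t)=t^k-\sum_{j=0}^k\binom kj\int_{[0,t]}(t-v)^{k-j}\mu_j(dv).$$

For $v\le t$, we have

$$\binom mj(1-v)^{m-j}\,\Phi_{m-j,k-j}(\omega_t(v))=\sum_{l=j}^k\binom ml\binom lj(t-v)^{l-j}(1-t)^{m-l}.$$

In (7), replace $\tilde V$ by the smaller $V(x_m^*)$, drop the part where the risk exceeds $t$, and use (14). The result is

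$$\sum_{l=0}^k\binom ml(1-t)^{m-l}G_l(t)\ge0 .$$

Dividing by $\binom mk(1-t)^{m-k}$ and letting $m\to\infty$ yields $G_k(t)\ge0$ on $(0,1)$. By right-continuity, this also holds at $t=0$.

Now put

$$Q_k(t)=\binom Nk(1-t)^{N-k}G_k(t)\ge0,\qquad A_{k+1}(t)=\int_0^t\frac{N-k}{1-u}\,Q_k(u)\,du .$$

Each $A_{k+1}$ is nonnegative and nondecreasing. Since $G_0(t)=\mathbf 1\{t<v_0\}$, we get $A_1=\underline A_1$ and $Q_0=A_0-M_0-A_1$. For $k\ge1$, the definition of $G_k$ gives $G_k(t)=k\int_0^tG_{k-1}(u)\,du-\mu_k([0,t])$. The product rule and (14) then give

$$Q_k=A_k-M_k-A_{k+1}. \tag{15}$$

In particular, $M_k\le A_k$. Moreover, $A_{k+1}$ vanishes at zero and solves

$$A_{k+1}'=\frac{N-k}{1-t}\,(A_k-M_k-A_{k+1})$$

almost everywhere, so $A_{k+1}=T_k(A_k-M_k)$.

Since $N>k$, we have $Q_k(t)\to0$ and $M_k(t)\to p_k$ as $t\uparrow1$. Induction in (15) gives $A_{k+1}(t)\to\bar p_{k+1}$, and monotonicity completes the proof. ∎

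The second step is a converse. Fix

$$\gamma=(b_0,a_1,b_1,\dots,a_{d-1},b_{d-1})\in\Gamma:=[0,1]^{2d-1},$$

and set $a_0=-1$ and $U_{(0)}=0$. The *window rule* $\gamma$ starts at level $0$ and returns a pair $(\kappa,\tau)$. On reaching level $k$, it acts as follows.

- If $k=d$ or $U_{(k)}\notin(a_k,b_k)$, it stops with $(\kappa,\tau)=(k,U_{(k)})$.
- Otherwise, it moves to level $k+1$ if $U_{(k+1)}<b_k$, and it stops with $(\kappa,\tau)=(k,b_k)$ if not.

Order statistics with deadlines also appear in the extremal examples of [8], [9]. The choices of windows made below are analogues of the barriers of Root and Rost in Skorokhod embedding [12], [13]. What we need is to realize these rules by convex programs with no additional variables.

*Lemma 4:* There is a program (1) in $d$ variables, with lexicographic tie-breaking and closed convex constraints indexed by $\delta=(\gamma,u)\in\Gamma\times[0,1]$, that has the following property. If $\gamma$ is fixed and $u$ is uniform, the problem is non-degenerate and $(s_N^*,V(x_N^*))$ has the law of $(\kappa,\tau)$.

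*Proof:* **Scores.** Let $\varphi(z)=\exp(-1/(z(1-z)))$ on $(0,1)$ and $\varphi=0$ elsewhere. Given $0=t_0<t_1<\dots<t_k<1$, define sets $C_0=(0,1)\supset C_1\supset\dots\supset C_k$ as follows. The set $C_j$ consists of $2^j$ open intervals of length $\lambda_j=(1-t_j)/2^j$, and $C_{j+1}$ is obtained by deleting from each of them a closed middle part of length $(t_{j+1}-t_j)/2^j$.

The left endpoints $\xi_{k,i}$ of the intervals of $C_k$ are affine in $t_1,\dots,t_k$. Put

$$\sigma_k(u)=\sum_i\varphi\Big(\frac{u-\xi_{k,i}}{\lambda_k}\Big),\qquad \rho_k(t)=\varphi\Big(\frac{1-t}{2(1-t_k)}\Big).$$

Both functions are smooth in all their arguments, including $t_1,\dots,t_k$. The score $\sigma_k$ vanishes outside $C_k$, and $\rho_k$ is strictly decreasing on $[t_k,1]$. For $t\in[t_k,1]$, the set $\{\sigma_k>\rho_k(t)\}$ is a union of middle parts of $C_k$ of total length $t-t_k$.

**Constraints.** Write $x_{1:k}=(x_1,\dots,x_k)$. Call a function *regular* if it and its first two derivatives in $x$ are jointly continuous in all arguments. We construct relatively open sets $O_k\subseteq\Gamma\times\mathbb R^k$, on which $t_1,\dots,t_k$ are regular functions of $(\gamma,x_{1:k})$. Start with $O_0=\{b_0>0\}$.

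Given $O_k$, choose a regular $\chi_k(\gamma,x_{1:k})\ge0$, positive exactly on $O_k$, such that

$$\zeta_k=\chi_k\cdot\big(\sigma_k(u)-\rho_k(b_k)\big),$$

extended by zero outside $O_k$, is regular and has $x$-Hessian of norm at most one.

Such a $\chi_k$ exists. Cover $O_k$ by countably many relatively open balls with closures in $O_k$, and take smooth bump functions positive exactly on these balls. Scale the $\nu$-th bump so that both it and its product with $\sigma_k(u)-\rho_k(b_k)$ have $C^2$ norm in $x$ at most $2^{-\nu}$, uniformly in $(\gamma,u)$. Then add the bumps.

On $O_k\times\mathbb R$, put

$$z_{k+1}=\rho_k(b_k)+\frac{x_{k+1}-\|x_{1:k}\|^2}{\chi_k}.$$

On the open set where $\rho_k(b_k)<z_{k+1}<\varphi(1/2)$, the equation $\rho_k(t_{k+1})=z_{k+1}$ defines a regular function $t_{k+1}\in(t_k,b_k)$, because $\varphi'>0$ on $(0,1/2)$. For $k+1<d$, let $O_{k+1}$ be the part of this set where $a_{k+1}<t_{k+1}<b_{k+1}$.

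Take $\mathcal X=[0,\infty)^d$, minimize $x_1,\dots,x_d$ lexicographically, and define $\mathcal X_{(\gamma,u)}$ by

$$x_{k+1}\ge\|x_{1:k}\|^2+\max\{0,\ \zeta_k(\gamma,u,x_{1:k})\},\qquad k=0,\dots,d-1 .$$

By the Hessian bound, each right-hand side is a maximum of two convex functions. Later inequalities can always be met by raising later coordinates. Hence every finite list has a unique solution, given recursively by

$$x_{k+1}=\|x_{1:k}\|^2+\max\Big\{0,\ \max_i\zeta_k(\delta_i,x_{1:k})\Big\}. \tag{16}$$

**The law of the solution.** Fix $\gamma$ and draw $m$ scenarios. As long as $(\gamma,x_{1:k})\in O_k$, equation (16) says that

$$z_{k+1}=\max\{\rho_k(b_k),\ \max_i\sigma_k(u_i)\}.$$

In other words, the middle parts of $C_k$ grow until they hit a scenario, at time $t_{k+1}$, or until the deadline $b_k$. Earlier hits lie outside $C_k$ and have score zero. If the deadline comes first, or if $t_{k+1}$ falls outside the next window, all later $\zeta_j$ vanish.

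Given the first $k$ hits, the other scenarios are independent and uniform on $C_k$. Thus each hit is almost surely unique. Ignoring the deadline, the next hit occurs after time $t$ with probability $((1-t)/(1-t_k))^{m-k}$. For $m=N$, this is the transition law of the $U_{(k)}$, so the procedure follows the window rule.

A fresh $u$ is violated exactly when $\sigma_k(u)>z_{k+1}$ at a stage $k$ with $(\gamma,x_{1:k})\in O_k$. These sets are disjoint, and their lengths add up to the stopping time. By (16), a sub-list reproduces the solution if and only if it contains all the hits. The problem is therefore non-degenerate, and its complexity is the number of hits. ∎

We can now state the main result.

*Theorem 2:* Let $N>d$ and $1\le h\le d$, and let $\pi'$ be any law on the simplex with $\mathbb E_{\pi'}[p_h]>0$. Over all non-degenerate models in $d$ variables that induce $\pi'$,

$$\inf F_V(\epsilon|h)=\frac{\mathbb E_{\pi'}[\underline M_h]}{\mathbb E_{\pi'}[p_h]},\qquad \max F_V(\epsilon|h)=\frac{\mathbb E_{\pi'}[\overline M_h]}{\mathbb E_{\pi'}[p_h]}. \tag{17}$$

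Every value strictly between the two is attained.

*Proof:* **The bounds.** By Lemma 3 and $M_k\le p_k$, we have $(A_k-p_k)_+\le A_k-M_k\le A_k$. Induction in (13) gives $\underline A_k\le A_k\le\overline A_k$. Hence $M_h(\epsilon)\le\overline M_h$.

Next, let $y=M_h(\epsilon)$. On $[0,\epsilon]$ we have $A_h-M_h\ge(\underline A_h-y)_+$, so

$$T_h(\underline A_h-y)_+(\epsilon)\le A_{h+1}(\epsilon)\le\bar p_{h+1}.$$

Thus $y\ge\underline M_h$. Inserting both inequalities in (3) gives the bounds in (17).

**Matching a given $\boldsymbol p$.** For a window rule, let $A_k(t)$ now denote the probability of reaching level $k$ with $U_{(k)}\le t$. Take $b_0=v_0$, so that $A_1=\underline A_1$.

Suppose that $1\le k<d$ and $A_k(1)=\bar p_k$, and choose any $y_k\in[0,p_k]$. Let $a_k$ be the least solution of $A_k(a_k)=y_k$. By (11), $T_k(A_k-y_k)_+$ is continuous and nondecreasing, and it goes from $0$ to $\bar p_k-y_k\ge\bar p_{k+1}$. Let $b_k$ be the largest point of $[0,1]$ at which it equals $\bar p_{k+1}$. Then

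$$A_{k+1}=\min\{T_k(A_k-y_k)_+,\ \bar p_{k+1}\}.$$

Every choice of $y_1,\dots,y_{d-1}$ therefore gives $\kappa$ the law $\boldsymbol p$. We take $y_k=p_k$ for $k>h$.

If $y_h=p_h$ or $h=d$, the rule stops at level $h$ on the earliest arrivals, and it does so at once. Hence

$$M_h(\epsilon)=\min\{p_h,\ A_h(\epsilon)\}. \tag{18}$$

**The maximum.** Taking $y_k=0$ for $k<h$ gives $A_h=\overline A_h$. Then (18) gives $M_h(\epsilon)=\overline M_h$.

**The infimum.** Taking $y_k=p_k$ for $k<h$ gives $A_h=\underline A_h$. If $\bar p_{h+1}=0$, then $\underline M_h=\underline A_h(\epsilon)$, and (18) attains this value.

Otherwise, fix $\eta>0$ and take $y_h=\min\{p_h,\underline M_h+\eta\}$. If $y_h=p_h$, then $M_h(\epsilon)\le y_h$ trivially. If $y_h<p_h$, then $y_h>\underline M_h$. The map $y\mapsto T_h(\underline A_h-y)_+(\epsilon)$ is strictly decreasing while it is positive, so its value at $y_h$ is less than $\bar p_{h+1}$. Hence $b_h>\epsilon$, and the rule can stop at level $h$ by time $\epsilon$ only if $U_{(h)}\le a_h$. In all cases,

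$$M_h(\epsilon)\le\underline M_h+\eta .$$

**The model.** The chosen $\gamma(\boldsymbol p)$ is Borel, since it is built from successive level points of monotone functions that are continuous in $t$ and Borel in $\boldsymbol p$. In Lemma 4, take $\vartheta=\boldsymbol p$ and $\pi=\pi'$, and let $\mathbb P_\vartheta$ be the law of $(\gamma(\boldsymbol p),u)$. These models attain the maximum and approach the infimum as $\eta\downarrow0$. Mixing two of them preserves $\pi'$ and gives the intermediate values. ∎

When $p_h=1$, both extremes reduce to the Beta$(h,N-h+1)$ distribution function. The next example shows that non-degeneracy cannot be dropped from Theorem 2. Its mechanism is the simplest case of the Turán phenomenon found in [8].

*Example 1:* Minimize $(x_1,x_2,x_3)$ lexicographically over $0\le x_1\le1$ and $0\le x_2,x_3\le1-x_1$. With probability $\eta\in(0,1)$, a scenario imposes $x_c=u(1-x_1)$, where $c\in\{2,3\}$ and $u\in(0,1)$ are independent and uniform. Otherwise it imposes nothing.

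Two constraints with the same $c$ force the solution $(1,0,0)$, which has risk zero. In all other cases the risk is $\eta$. Thus $p_3=0$, $v_0=\eta$ and, for $\epsilon<\eta$,

$$p_2-M_2(\epsilon)=\tfrac12\tbinom N2\eta^2(1-\eta)^{N-2}.$$

On the other hand, $p_2-\underline M_2\le\Pr\{U_{(1)}<\eta,\ U_{(2)}>\epsilon\}$, which tends to $N\eta(1-\eta)^{N-1}$ as $\epsilon\uparrow\eta$. Hence $M_2(\epsilon)<\underline M_2$ if $(N-1)\eta>4(1-\eta)$ and $\epsilon$ is close to $\eta$. ★

*Remark 1:* In [8], sharpness of (2) is proved with $2k+2$ variables and left open in $d$ variables for $d/2-1<k\le d-2$. Lemma 4 settles it for all $k<d$: take every $a_j=0$ and every $b_j=\epsilon'$, and let $\epsilon'\downarrow\epsilon$.

For this particular question, tie-breaking can be avoided. Minimize $\|x\|^2$ and fix $x^\circ\ne0$. With probability $\epsilon'$, impose $|a^T(x-x^\circ)|\le\eta$, where $a$ is uniform on the unit sphere. Otherwise impose nothing. If at most $k<d$ slabs are drawn, then $s_N^*\le k$, and the projection of $x^\circ$ on the span of their normals is feasible. Its norm is almost surely less than $\|x^\circ\|$, so $x_N^*$ stays away from $x^\circ$ uniformly in $\eta$. Thus $V(x_N^*)\to\epsilon'$ as $\eta\downarrow0$, on an event of probability $\Phi_{N,k}(\epsilon')$. ★

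## V. A CLOSED FORMULA FOR DIRICHLET PRIORS

We return to general convex programs. Let $\pi'=\mathrm{Dir}(\alpha_0,\dots,\alpha_d)$, the family proposed in [1], and write $\alpha=\sum_k\alpha_k$. Let $\psi$ be the digamma function.

*Theorem 3:* If $2\le h\le d$, every model with this prior, degenerate or not, satisfies

$$1-F_V(\epsilon|h)\le\frac{\alpha}{\alpha_h}\cdot\frac{h\,[\psi(\alpha-\alpha_1)-\psi(\alpha_0)]}{N\epsilon}\;\Phi_{N,h}(\epsilon). \tag{19}$$

If moreover $h<d$, the ratio of the supremum of the left-hand side over all such models to the right-hand side tends to one as $N\to\infty$, with $\epsilon$, $h$, $d$ and $\pi'$ fixed.

*Proof:* On the event $\{U_{(h+1)}>\epsilon\}$, the variable $U_{(1)}$ has sub-density

$$N(1-u)^{N-1}\Phi_{N-1,h-1}(\omega_\epsilon(u))\le\sum_{i=1}^h i\binom Ni\epsilon^{i-1}(1-\epsilon)^{N-i}\le\frac h\epsilon\,\Phi_{N,h}(\epsilon).$$

Put $\Lambda=\ln((1-p_1)/p_0)$. Since $(1-p_1)^{1/N}-p_0^{1/N}\le\Lambda/N$, inequality (9) gives

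$$g_h\le J(1-p_1)-J(p_0)\le\frac{h\Lambda}{N\epsilon}\,\Phi_{N,h}(\epsilon).$$

Under the Dirichlet law, $\mathbb E_{\pi'}[\Lambda]=\psi(\alpha-\alpha_1)-\psi(\alpha_0)$ and $\mathbb E_{\pi'}[p_h]=\alpha_h/\alpha$. Theorem 1 now gives (19).

For the second claim, fix $\boldsymbol p$ with positive entries and put $D=\bar p_{h+1}-\underline A_{h+1}(\epsilon)$. The map $y\mapsto T_h(\underline A_h-y)_+(\epsilon)$ is 1-Lipschitz and equals $\underline A_{h+1}(\epsilon)$ at $y=p_h$. By (12),

$$p_h-\underline M_h\ge\min\{p_h,D\}.$$

Consider the window rule with all $y_k=p_k$. It reaches level $h+1$ on the event

$$\mathcal E=\{U_{(1)}<v_0,\ U_{(k)}>a_k\text{ for }k=1,\dots,h\}.$$

We have $\Pr(\mathcal E)=\bar p_{h+1}$ and $D=\Pr\{\mathcal E,\ U_{(h+1)}>\epsilon\}$. Markov's inequality gives $a_k\le k/((N+1)\bar p_{h+1})$, so $\bar a:=\max\{v_0,a_1,\dots,a_h\}\to0$. Also $a_1=1-(1-p_1)^{1/N}$, so $N(v_0-a_1)\to\Lambda$.

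For large $N$, consider the samples with one point in $(a_1,v_0)$, with $h-1$ points in $(\bar a,\epsilon]$, and with all other points above $\epsilon$. They show that

$$D\ge h\binom Nh(v_0-a_1)(\epsilon-\bar a)^{h-1}(1-\epsilon)^{N-h}=(1+o(1))\,\frac{h\Lambda}{N\epsilon}\,\Phi_{N,h}(\epsilon).$$

The right-hand side tends to zero, so it is eventually a lower bound on $p_h-\underline M_h$ as well. Theorem 2 and Fatou's lemma complete the proof. ∎

For comparison, the right-hand side of (4) with $\beta=\Phi_{N,h}(\epsilon)$ is asymptotic to $(\alpha/\alpha_h)\Phi_{N,h}(\epsilon)$. It is therefore too large by a factor of order $N$.

## VI. NUMERICAL COMPARISON

Take $d=5$, $N=1000$, $h=2$ and the flat prior $\alpha_0=\dots=\alpha_5=1$. The right-hand side of (4) is then $1-(1-\min\{\beta,1\})^6$, and that of (19) is $25\,\Phi_{N,2}(\epsilon)/(N\epsilon)$. The table lists the resulting upper bounds on $1-F_V(\epsilon|2)$. None of them requires non-degeneracy.

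| $\epsilon$ | Bound of [1] | (4) with (2) | Theorem 3 |
|---|---|---|---|
| 0.01 | $1$ | $1.6\cdot10^{-2}$ | $6.7\cdot10^{-3}$ |
| 0.02 | $5.2\cdot10^{-3}$ | $2.3\cdot10^{-6}$ | $4.8\cdot10^{-7}$ |
| 0.03 | $1.9\cdot10^{-7}$ | $1.8\cdot10^{-10}$ | $2.5\cdot10^{-11}$ |

The closed formula pays off once $N\epsilon$ exceeds roughly $h[\psi(\alpha-\alpha_1)-\psi(\alpha_0)]$. Below that point one should evaluate (10) or, under non-degeneracy, (17). These are never worse than the earlier bounds, although their gain over the use of (2) may then be small.
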